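# Datamining on Published Statistics: The Square Root is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwork and Nissim showed that, for fixed $\ell$ and constant accuracy, $O(k^\ell\log k)$ noisy counts from a large $k$-attribute database determine the statistics of every function of $2\ell$ attributes. We prove that the exponent $\ell$ cannot be reduced. If the database has $n\ge k$ rows and adds the noise they prescribe, then $k^\ell/\mathrm{polylog}(n)$ queries are necessary for small constant error. This holds for adaptive, computationally unbounded analysts who use arbitrary predicates and arbitrary sets of rows. More generally, for fixed $w$ and $k^{-w/2}\le\varepsilon\le1/8$, learning all $w$-ary statistics within $\varepsilon/5$ takes $k^{w/2}/(\varepsilon\,\mathrm{polylog}(n))$ queries. When $n$ is a large enough polynomial in $k$, a non-adaptive scheme matches this to within a factor $\sqrt k\,\mathrm{polylog}(k)$.

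**Keywords:** Data Privacy, Statistical Databases, Data Mining, Query Complexity.

## 1 Introduction

Dwork and Nissim [10] studied a database that answers a limited number of counting queries and perturbs each answer to protect individual records. They observed that a census bureau using such a *SuLQ database* can publish far fewer numbers than there are statistics of interest. Counts for all $\ell$-tuples of attributes, taken over a few random sets of rows, determine the statistics of all $2\ell$-tuples. Thus about $k^\ell$ numbers do the work of $k^{2\ell}$.

One might hope to repeat the trick and reach $k^{\ell/2}$, or to do better still with other predicates or with adaptivity. Counting bits does not rule this out: a sample of $O(\log k)$ rows determines all the statistics to constant accuracy, and $O(k\log k)$ exact queries would read it. We show that with the prescribed noise there is no further polynomial saving, even when the number of rows is an arbitrarily large polynomial in $k$.

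**The Square-Root Saving.** Write attribute values as $\pm1$, and let $\chi_S$ be the product of the attributes in $S$. For rows $d_i$ and random signs $r_i$, the quantity
$$\frac1n\Big(\sum_i r_i\chi_S(d_i)\Big)\Big(\sum_i r_i\chi_{S'}(d_i)\Big)$$
has mean $\mathbf E[\chi_S\chi_{S'}]$ and bounded variance. This remains true if the two factors receive independent centered noise of variance $O(n)$. Each factor costs two counting queries. Taking all $|S|,|S'|\le\ell$ and a median of means gives the saving. A lower bound must therefore control both the expected answers and their sampling fluctuations.

**Methodology.** We plant a bias on one of $N=\binom kw$ parities, against a background that mixes slightly more than $T$ smooth clusters, where $T$ is the number of queries. The cluster weights are random. Whatever queries are asked, a small change in the weights cancels the effect of the bias on every expected answer. We then prove that the fluctuations do not reveal the bias either. Both steps work while $T^2$ is somewhat smaller than $N$.

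### 1.1 Our Results

Throughout, $w$ is a constant and the $n$ rows are independent samples from an unknown distribution. The noise is a centered sum of $R$ fair bits. The choice in [10] is $R=(T/\delta^2)\log^6n$, for a privacy parameter $\delta\le1$. Our lower bound needs only $R\ge T\ln^6n$.

1. **Lower bound.** For $n\ge k$, $n$ large and $k^{-w/2}\le\varepsilon\le1/8$, estimating all $w$-ary statistics within $\varepsilon/5$ requires more than $k^{w/2}/(\varepsilon\ln^{2w+3}n)$ queries (Theorem 2). Hence, for $w=2\ell$, small constant error and $n\le2^{\mathrm{polylog}(k)}$, the query count of [10] is optimal up to a factor $\mathrm{polylog}(k)$.
2. **Statistical queries.** The same bound holds, up to a constant, in the statistical query model with tolerance $\tau$, with $k/\tau$ in place of $n$ (Corollary 1).
3. **Upper bound.** For $\varepsilon$ in the same range, $n\ge k^{C_w}$ and $R\le n$, it suffices to publish $O(k^{(w+1)/2}\log^{3/2}k/\varepsilon)$ counts (Theorem 3). Here $C_w$ is a constant. The count in [10] is quadratic in $1/\varepsilon$, so ours is smaller when $\varepsilon$ is well below $k^{-1/2}$.

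For odd $w$ or small $\varepsilon$, a gap of up to $\sqrt k$ remains, apart from logarithms.

### 1.2 Related Work

The SuLQ model comes from [8,10], and its use for learning was developed in [5]. Most later work on private marginals asks how many *rows* are needed. The closest such result is that of Cheu and Ullman [7]: estimating $w$-ary parities takes $\Omega(k^{w/2})$ rows in the pan-private and robust shuffle models. We count queries, and allow rows to be plentiful. Asi et al. [4] study the related problem of private selection through aggregation interfaces.

Two known methods bear on the number of queries. The first counts bits. Liberty, Mitzenmacher, Thaler and Ullman [14] show that a sample of rows is an essentially optimal summary of marginals, so at constant accuracy this method stops near $k$. The second is statistical query dimension [13,6]. It gives about $\tau^2k^w$ queries of tolerance $\tau$, which is vacuous for $\tau\le k^{-w/2}$, and it does not address repeated queries to the same rows. Indeed, Abbe et al. [1] show that sufficiently precise empirical queries can extract whole samples. We know of no earlier bound, at constant accuracy, that is polynomially larger than $k$ and holds for every polynomial $n$.

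Several of our ingredients are borrowed. Hiding a coordinate from adaptive measurements under Gaussian noise is familiar from sparse recovery [17]. The union bound over transcripts is the description-length argument of adaptive data analysis [9]. Isolating one Fourier level by a polynomial inequality is a classical device; see [11]. Section 4 is in the spirit of the cavity method. The posteriors it studies resemble Ising models with large negative eigenvalues, whose low-rank case is treated in [3,16]. Our upper bound combines Nikolov's projection method [18] with the sketch estimator of [2].

## 2 Preliminaries

**Notation.** Let $L=\lceil\ln n\rceil$. We write $\mathsf{neg}$ for a quantity bounded by $n^{-\omega(1)}$, and $a\lesssim b$ for $a=O(b)$. All asymptotic bounds are uniform in everything except $w$. The Euclidean norm is $|\xi|$, and $|\xi|_M^2=\xi^\top M\xi$.

The uniform distribution on $\{\pm1\}^k$ is $U$. We put $\hat h(S)=\mathbf E_U[h\chi_S]$ and $h^{=w}=\sum_{|S|=w}\hat h(S)\chi_S$. Inequalities between measures are pointwise.

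### 2.1 The Database Model

The rows $d_1,\dots,d_n\in\{\pm1\}^k$ are drawn independently from $D$. A query specifies a Boolean predicate $g_i$ for each row. The response is
$$\sum_ig_i(d_i)+\mathrm{Bin}(R,1/2)-R/2.$$
The queries of [10] are the case where $g_i=g$ on a chosen set of rows and $g_i=0$ elsewhere. An *analyst* makes $T$ adaptive queries, where $1\le T\le n^w$.

**Gaussian Noise.** For the lower bound we may take $R=2\lfloor T\ln^6n/2\rfloor$, since an analyst can add more noise herself. By Stirling's formula, the squared Hellinger distance between the centered binomial and a rounded $\mathcal N(0,R/4)$ variable is $O(1/R)$. Exchanging them in all $T$ queries changes any probability by $o(1)$.

So in Sections 3–5 the database computes a vector $A\in\mathbb R^T$ of answers with Gaussian noise. The analyst sees each answer rounded and clipped to $[-n-R,n+R]$. We call what she sees the *transcript*. There are $n^{O(T)}$ transcripts. For a deterministic analyst, each transcript determines maps $G_i:\{\pm1\}^k\to\{0,1\}^T$ listing the predicates applied to row $i$.

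### 2.2 Probability Tools

Bonami's inequality [19] states that $\mathbf E_Uh^4\le9^w(\mathbf E_Uh^2)^2$ when $h$ has degree at most $w$. By the Hölder and Paley–Zygmund inequalities, such an $h$ satisfies
$$(\mathbf E_Uh^2)^{1/2}\le3^w\,\mathbf E_U|h|,\qquad \Pr_U\big[h^2\ge\tfrac12\mathbf E_Uh^2\big]\ge9^{-w}/4.\tag{1}$$

We also use a consequence of the standard synchronous coupling of diffusions.

**Proposition 1.** *Let $\omega$ be a square-integrable random vector. Let $q_\omega,q'_\omega$ be finite mixtures of translates of a fixed nondegenerate Gaussian density, with centers affine in $\omega$ and weights continuous in $\omega$. There are $X,X'$, with conditional densities $q_\omega,q'_\omega$ given $\omega$, such that for every symmetric matrix $M$,*
$$\mathbf E\big\langle\nabla\ln q_\omega(X)-\nabla\ln q'_\omega(X'),\,M(X-X')\big\rangle=0.$$

*Proof.* Given $\omega$, run the stationary diffusion $dX_t=\nabla\ln q_\omega(X_t)\,dt+\sqrt2\,d\mathcal B_t$ and its analogue $X'_t$ with the same Brownian motion. Both drifts are Lipschitz. At time $t$, the displayed expectation is half the derivative of $\mathbf E\langle X_t-X'_t,M(X_t-X'_t)\rangle$, which is a bounded function of $t$. Its average over $[0,t]$ therefore tends to zero.

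Take a weak limit point of the time-averaged laws of $(\omega,X_t,X'_t)$. The laws of $(\omega,X_t)$ and $(\omega,X'_t)$ are fixed, and the integrand is continuous with at most quadratic growth. Hence it is uniformly integrable, and its expectation passes to the limit. ∎

## 3 Masking Definition

A *masking system* consists of a distribution $Q$ of full support, *masks* $\mu_1,\dots,\mu_m$ with $m=n^{O(1)}$, and a finite family of *signals* $\beta_S$. Masks and signals are signed measures of total mass zero, and for every $S$,
$$(L+1)\sum_j|\mu_j|+|\beta_S|\le Q/2.$$

For $\rho\in[-1,1]$, *experiment* $(S,\rho)$ draws $\eta\sim\mathcal N(0,I_m)$ and runs a given deterministic analyst on rows from
$$D=Q+\sum_j\eta_j\mu_j+\rho\beta_S.$$
In the negligible event $\|\eta\|_\infty>L+1$, it uses $D=Q$ instead. Always $Q/2\le D\le3Q/2$. The *outcome* is $(A,\eta)$. The *null* experiment, $\rho=0$, does not depend on $S$.

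Given a transcript, put $v_i=\lambda(G_i-\mathbf E_QG_i)$, where $\lambda^2R/4=3(1+1/L)$. Then
$$|v_i(x)|\lesssim L^{-3}\quad\text{for all }i,x.\tag{2}$$
Let $B=I+\sum_i\mathbf E_Q[v_iv_i^\top]$. For a family of functions $h=(h_i)$ indexed by some of the rows, let $\|h\|^2=\sum_i\mathbf E_Qh_i^2$. We write $\mathbf E_S$ for the uniform average over signals.

**Definition 1 ($\gamma$-Masking).** *The system is $\gamma$-masking for the analyst if, for every transcript, there are vectors $\kappa_S\in\mathbb R^m$ for which the measures $\nu_S=\beta_S+\sum_j\kappa_{S,j}\mu_j$ satisfy:*

- **(M1)** $\mathbf E_S|\kappa_S|^2\le\gamma TL^2$, *and* $\big|\sum_i\int v_i\,d\nu_S\big|=\mathsf{neg}$ *for every* $S$.
- **(M2)** $\mathbf E_S\big(\int h\,d\nu_S\big)^2\le\gamma(\mathbf E_Q|h|)^2+\mathsf{neg}\cdot\mathbf E_Qh^2$ *for every function* $h$.
- **(M3)** $\mathbf E_S\big|\sum_i\int v_ih_i\,d\nu_S\big|_{B^{-1}}^2\le\gamma\|h\|^2$ *for every family* $h$.

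Condition (M1) says that a small change of weights hides the signal from the expected answers. The other two conditions will control the fluctuations.

## 4 Masked Signals are Undetectable

**Theorem 1.** *Suppose the system is $\gamma$-masking and $\gamma TL^3=o(1)$. Then the statistical distance between the laws of $A$ in the null experiment and in experiment $(S,1)$, averaged over $S$, is $o(1)$.*

We follow the path that moves $(\eta,0)$ to $(\eta+\rho\kappa_S,\rho)$, and hence moves $D$ to $D+\rho\nu_S$. We show that the posterior barely changes along this path, and deduce that the log-likelihood is nearly linear in $\rho$. Since likelihood ratios have mean one at both $\rho=1$ and $\rho=-1$, the slope must be nearly zero.

### 4.1 Freezing the Queries

For each transcript, fix a partition of the rows into groups $I_1,I_2,I_3$ such that
$$I+\sum_{i\in I_c}\mathbf E_Q[v_iv_i^\top]\succeq B/4\qquad(c=1,2,3).\tag{3}$$
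A random partition works by the matrix Bernstein inequality [20]. Indeed, the matrices $B^{-1/2}\mathbf E_Q[v_iv_i^\top]B^{-1/2}$ have norm $O(L^{-6})$, their sum is at most $I$, and $\ln T=O(L)$.

Split the scaled noise into independent pieces $Z_0^c\sim\mathcal N(0,I)$ and $Z^c_s\sim\mathcal N(0,L^{-2}I)$, for $1\le s\le L$ and $c=1,2,3$. Define
$$Y_s^c=\sum_{i\in I_c}v_i(d_i)+Z_0^c+\dots+Z_s^c,\qquad Y=\sum_cY_L^c=\lambda\Big(A-\sum_i\mathbf E_QG_i\Big).$$

Given the rows, the density of the answers at $A$ is a product of Gaussian factors that involves only the queries determined by $A$. So the density of an outcome, and the conditional law of rows and noise given that outcome, can be computed in the *frozen* model, where those queries are fixed in advance.

In the frozen model, let $p_s^c$ be the density of $Y_s^c$. For $i\in I_c$, put
$$\theta_s^c=-\nabla\ln p_s^c(Y_s^c),\qquad f^c_{s,i}(x)=\frac{p_s^c(Y_s^c\mid d_i=x)}{p_s^c(Y_s^c)}-1.$$
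We usually omit $c$. Let $\zeta_0=Z_0$, and for $s\ge1$ let
$$\zeta_s=L^2Z_s,\qquad W_s(v)=\exp\big(\langle\zeta_s,v\rangle-L^2|v|^2/2\big).$$
Translating the density of $Z_s$ by $v$ multiplies it by $W_s(v)$. With $\Delta=v_i(x)-v_i(d_i)$, we have
$$\theta_s=\mathbf E[Z_0\mid Y_s],\qquad1+f_{s,i}(x)=\mathbf E\big[e^{\langle Z_0,\Delta\rangle-|\Delta|^2/2}\mid Y_s\big].\tag{4}$$
Conditioning also on $Y$, on later levels or on other groups does not change these conditional expectations.

Let $X_i(x)=\max_{c,s}\big(|\langle\zeta_s^c,v_i(x)\rangle|+|\langle\zeta^c_s,v_i(d_i)\rangle|\big)$. An outcome is *regular* for an experiment if, conditionally on it and with an independent $x\sim Q$, for all $i,c,s$,
$$\mathbf E\big(e^{X_i(x)}-1\big)^L\le L^{-5L/4},\qquad\mathbf E|Z_0^c|^2\le2TL^2,\qquad\mathbf E[-\ln p_s^c(Y_s^c)]\le2TL^2.$$

**Lemma 1.** *In every experiment the outcome is regular with probability $1-\mathsf{neg}$.*

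*Proof.* Each query is chosen before its noise is drawn. Every inner product in $X_i(x)$ is therefore a martingale, and by (2) it is sub-Gaussian with variance proxy $O(L^{-4})$. Hence, unconditionally, $\mathbf E(e^{X_i(x)}-1)^L\le(CL^{-3/2})^L$. By Markov's inequality the first condition fails with probability at most $n(CL^{-1/4})^L=\mathsf{neg}$.

Next, $|Z_0|^2\le TL^2$ and $|Y_s|\le n^{O(1)}$ except with negligible probability. For a fixed transcript, the frozen variable $Y_s$ lies in this ball and has $p_s(Y_s)<e^{-TL^2}$ with probability at most $n^{O(T)}e^{-TL^2}$. This stays negligible after a union bound over transcripts. Since $-\ln p_s(y)\le n^{O(1)}+|y|^2$, the exceptional events contribute negligibly to both remaining expectations. Markov's inequality finishes the proof. ∎

**Small Quantities.** Fix a regular outcome. By (4) and Jensen's inequality, each of
$$\langle\theta_s,v_i(x)\rangle,\quad f_{s,i}(x),\quad\langle\zeta_s,v_i(x)\rangle,\quad\sup_{|t|\le1}|W_s(tv_i(x))-1|$$
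has $L$-th moment at most $(CL^{-5/4})^L$. The same holds for their averages over $x\sim D$.

Consequently they are all at most $1/L$ in absolute value outside an event of negligible probability. By Hölder's inequality, any negligible event contributes only $\mathsf{neg}$ to the expectation of a bounded-degree polynomial in these quantities. We will thus treat them as $O(1/L)$ inside expectations, at an additive cost of $\mathsf{neg}$. This is also valid under any coupling of two regular posteriors.

### 4.2 Equations for the Posterior

Let $\tilde Y_s$ be $Y_s$ minus its unconditional mean in the frozen model.

**Lemma 2.** *For $s\ge1$ and $i\in I_c$,*
$$\tilde Y_s=(1+s/L^2)\,\theta_s+\sum_{i\in I_c}\int v_if_{s,i}\,dD,\tag{5}$$
$$f_{s,i}(x)=\langle\theta_s,v_i(x)\rangle+\mathbf E[r_{s,i}(x)\mid Y_s]+(\text{a term independent of }x),\tag{6}$$
*where*
$$r_{s,i}(x)=\langle\theta_{s-1},v_i(x)\rangle\int_0^1\big(W_s(tv_i(x))-1\big)dt-f_{s-1,i}(x)\int\big(W_s(v_i)-1\big)dD.$$

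*Proof.* For (5), take the conditional expectation, given $Y_s$, of the sum that defines $Y_s$.

For (6), let $\mathrm{sh}_vp(y)=p(y-v)$, $M=\int\mathrm{sh}_{v_i}\,dD$ and $q_x=p_s(\cdot\mid d_i=x)$. Then $Mq_x=\mathrm{sh}_{v_i(x)}p_s$, because both sides describe a sum containing $v_i(x)$ and one random copy of row $i$. Rearranging,
$$q_x-p_s=(\mathrm{sh}_{v_i(x)}-I)p_s-(M-I)(q_x-p_s)-(M-I)p_s.$$
The last term does not involve $x$. Let $\phi$ be the density of $Z_s$. With $v=v_i(x)$,
$$(\mathrm{sh}_v-I)p_s=\int_0^1(-\partial_vp_{s-1})*\mathrm{sh}_{tv}\phi\;dt,$$
$$(M-I)(q_x-p_s)=\big(f_{s-1,i}(x)\,p_{s-1}\big)*(M-I)\phi.$$
Divide by $p_s(Y_s)$ and use $\mathbf E[\theta_{s-1}\mid Y_s]=\theta_s$. ∎

Until Section 4.5, expectations are conditional on the outcome. Write $[\![h]\!]=(\mathbf E\|h\|^2)^{1/2}$ for a random family and $[\![\xi]\!]_M=(\mathbf E|\xi|_M^2)^{1/2}$ for a random vector.

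**Lemma 3.** *At a regular outcome, $[\![f_s]\!]^2\lesssim TL^2$ for all $s$, and $[\![\theta_L]\!]_B^2\lesssim TL^2$.*

*Proof.* Given $Y_s$, the posterior of the rows in $I_c$ has density at most $1/p_s(Y_s)$ with respect to their product prior. By superadditivity of relative entropy,
$$\sum_i\int\big((1+f_{s,i})\ln(1+f_{s,i})-f_{s,i}\big)dD\le-\ln p_s(Y_s).$$
The integrand is nonnegative, and is at least $f_{s,i}^2/3$ when $|f_{s,i}|\le1$. This proves the first claim.

The $v_i$ have $Q$-mean zero. Projecting the constants out of (6) gives, over the rows of $I_c$,
$$[\![\langle\theta_s,v\rangle]\!]\le[\![f_s]\!]+[\![r_s]\!]\lesssim\sqrt T\,L+L^{-1}[\![\langle\theta_{s-1},v\rangle]\!].$$
At $s=0$ the left side is polynomially bounded, and $(C/L)^L=\mathsf{neg}$. So at $s=L$ it is $O(\sqrt TL)$. Now apply (3) and $\mathbf E|\theta_L|^2\le\mathbf E|Z_0|^2$. ∎

### 4.3 Stability of the Posterior

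Fix an outcome $(A,\eta)$ that is regular for the null experiment and has $\|\eta\|_\infty\le L$. Unprimed symbols refer to this outcome and experiment. For $\nu=\nu_S$, define
$$\Xi_S=\sum_{c}\sum_{s=1}^L\mathbf E\Big[\sum_i\Big(\int f_{s,i}\,d\nu\Big)^2+\Big|\sum_i\int v_if_{s,i}\,d\nu\Big|^2_{B^{-1}}+\sum_i\mathbf E_Q[f_{s-1,i}^2]\Big(\int(W_s(v_i)-1)\,d\nu\Big)^2\Big],$$
where $i$ ranges over $I_c$. The null posterior does not depend on $S$. Therefore (M2), (M3) and Lemma 3 give
$$\mathbf E_S\Xi_S\lesssim\gamma TL^3+\mathsf{neg}.\tag{7}$$

Call $(S,\rho)$ *admissible* if $|\kappa_S|\le1$ and the outcome $(A,\eta+\rho\kappa_S)$ is regular for experiment $(S,\rho)$. Primed symbols refer to that outcome and experiment, and $\delta$ denotes primed minus unprimed. Both sides have the same $Y$, $v_i$, $B$ and partition. Moreover $D'=D+\rho\nu$ and $|\nu|\le Q/2$.

**Lemma 4.** *If $(S,\rho)$ is admissible, the two posterior laws of $(Y_s^c)_{c,s}$ have a coupling under which, for every group,*
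$$[\![\delta\theta_L]\!]_B+[\![\delta\zeta_L]\!]_B+[\![\delta f_{L-1}]\!]\lesssim\sqrt{\Xi_S}+\mathsf{neg}.$$

*Proof.* Write $\epsilon_0$ for a quantity of the form $\sqrt{\Xi_S}+\mathsf{neg}$.

*The coupling.* First couple $(Y_L^1,Y_L^2)$ by Proposition 1. This determines $Y_L^3$. The gradient of the conditional log-density is $(\theta_L^3-\theta_L^1,\theta_L^3-\theta_L^2)$. It has mean zero, so we may replace $Y_L^c$ by $\tilde Y_L^c$ in the resulting identity. By (M1), $\sum_c\delta\tilde Y_L^c=-\rho\sum_i\int v_i\,d\nu$ is negligible. Hence
$$\Big|\sum_c\mathbf E\langle\delta\theta_L^c,\delta\tilde Y_L^c\rangle\Big|=\Big|\mathbf E\Big\langle\delta\theta_L^3,\sum_c\delta\tilde Y_L^c\Big\rangle\Big|=\mathsf{neg}.\tag{8}$$

Next, in each group, couple $Z_L,Z_{L-1},\dots,Z_1$ in turn. Use Proposition 1 with $\omega$ equal to everything sampled so far. The conditional density of $Z_s$ is proportional to $\phi(z)p_{s-1}(Y_s-z)$, and its logarithmic gradient is $\theta_{s-1}-\zeta_s$. Taking $M=B$ and applying Cauchy–Schwarz gives
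$$[\![\delta\zeta_s]\!]_B\le[\![\delta\theta_{s-1}]\!]_B.\tag{9}$$

*Subtracting the equations.* Let $e_s=\max_c\big([\![\delta\theta^c_s]\!]_B+[\![\delta f^c_s]\!]\big)$. Each term of $r_s$ is a product of two small quantities. Outside the negligible event, $|\delta W_s(tv)|\lesssim|\langle\delta\zeta_s,v\rangle|$. Also,
$$\delta\int(W_s(v_i)-1)\,dD=\int\delta W_s(v_i)\,dD'+\rho\int(W_s(v_i)-1)\,d\nu.$$
Using (9) and the third term of $\Xi_S$, we get $[\![\delta r_s]\!]\lesssim e_{s-1}/L+\epsilon_0$.

Subtract the two versions of (6). The term independent of $x$ is determined by $\int\delta f_{s,i}\,dD'=-\rho\int f_{s,i}\,d\nu$, which is controlled by the first term of $\Xi_S$. So
$$\delta f_{s,i}=\langle\delta\theta_s,v_i-\mathbf E_{D'}v_i\rangle+h_{s,i},\qquad[\![h_s]\!]\lesssim e_{s-1}/L+\epsilon_0.\tag{10}$$

Now subtract the two versions of (5), using
$$\delta\int v_if_{s,i}\,dD=\int v_i\,\delta f_{s,i}\,dD'+\rho\int v_if_{s,i}\,d\nu.$$
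By Cauchy–Schwarz, $|\sum_i\int v_ih_i\,dD'|_{B^{-1}}\lesssim\|h\|$ for every family $h$. Together with (10) and the second term of $\Xi_S$, this gives
$$\delta\tilde Y_s=B'_s\,\delta\theta_s+\xi_s,\qquad[\![\xi_s]\!]_{B^{-1}}\lesssim e_{s-1}/L+\epsilon_0.\tag{11}$$
Here $B'_s=(1+s/L^2)I+\sum_{i\in I_c}\mathrm{Cov}_{D'}(v_i)$. By (3), $B/8\preceq B'_s\preceq2B$. From (10) and (11),
$$e_s\lesssim\max_c[\![\delta\tilde Y^c_s]\!]_{B^{-1}}+e_{s-1}/L+\epsilon_0.\tag{12}$$

*Contraction.* Substituting (11) into (8) gives $[\![\delta\theta_L^c]\!]_B\lesssim e_{L-1}/L+\epsilon_0$ for every $c$. By (11), the same bound holds for $[\![\delta\tilde Y^c_L]\!]_{B^{-1}}$.

Let $\bar e_s=\max_{j\ge s}e_j$. We have $\delta\tilde Y_s=\delta\tilde Y_L-L^{-2}\sum_{j>s}\delta\zeta_j$ and $B\succeq I$. So (9) yields
$$[\![\delta\tilde Y_s]\!]_{B^{-1}}\lesssim\bar e_{s-1}/L+\epsilon_0.$$
Then (12) gives $\bar e_s\le(C/L)\bar e_{s-1}+C\epsilon_0$ for $1\le s\le L$. By regularity $\bar e_0=n^{O(1)}$. Hence $\bar e_{L-1}\lesssim\epsilon_0+\mathsf{neg}$, and with (9) the lemma follows. ∎

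### 4.4 The Slope of the Likelihood

Let $p_D$ be the frozen density of $Y$ for rows drawn from $D$. For $|\kappa_S|\le1$, put $J(\rho)=\frac d{d\rho}\ln p_{D+\rho\nu}(Y)$. Then
$$J(\rho)=\sum_i\int\frac{p_{D'}(Y\mid d_i=x)}{p_{D'}(Y)}\,d\nu(x).$$
Since $|\nu|\le D'$, we always have $|J(\rho)|\le n$.

**Lemma 5.** *There are numbers $\Xi^*_S\ge0$, independent of $\rho$, with $\mathbf E_S\Xi_S^*\lesssim\gamma TL^2+\mathsf{neg}$, such that every admissible $(S,\rho)$ satisfies*
$$|J(\rho)-J(0)|\lesssim\Xi_S+\Xi_S^*+\mathsf{neg}.$$

*Proof.* Let $i\in I_c$, let $c_1,c_2$ be the other two groups, and put $\Delta=v_i(x)-v_i(y)$. We have
$$p_D(\cdot\mid d_i=x)=\int\mathrm{sh}_\Delta\,p_D(\cdot\mid d_i=y)\,dD(y),\qquad\mathrm{sh}_\Delta=I-\partial_\Delta+\int_0^1(1-t)\,\partial_\Delta^2\,\mathrm{sh}_{t\Delta}\,dt,$$
and
$$p_D(\cdot\mid d_i=y)=p_{L-1}^c(\cdot\mid d_i=y)*\phi*p_L^{c_1}*p_L^{c_2}.$$
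In the Taylor remainder, put the shift on $\phi$ and one derivative on each of the last two factors. Terms independent of $x$ vanish against $\nu$. This gives
$$J(0)=\Big\langle\mathbf EZ_0^1,\sum_i\int v_i\,d\nu\Big\rangle+\mathbf E\sum_i\iint\Psi_i(x,y)\,d\nu(x)\,dD(y),$$
where
$$\Psi_i=ab\,(1+f)\int_0^1(1-t)e^{tz-t^2L^2|\Delta|^2/2}\,dt,$$
$$a=\langle\theta_L^{c_1},\Delta\rangle,\quad b=\langle\theta_L^{c_2},\Delta\rangle,\quad z=\langle\zeta_L^c,\Delta\rangle,\quad f=f^c_{L-1,i}(y).$$
The first term is negligible by (M1). The same formula with primes gives $J(\rho)$. Under the coupling of Lemma 4, and up to a negligible error,
$$J(\rho)-J(0)=\mathbf E\sum_i\iint\delta\Psi_i\,d\nu\,dD'+\rho\,\mathbf E\sum_i\iint\Psi_i\,d\nu\,d\nu.\tag{13}$$

*The first term.* Expand $\delta\Psi_i$ to first order in $(a,b,z,f)$ about the unprimed values. The remainder is $O(\delta a^2+\delta b^2+\delta z^2+\delta f^2)$. By Lemma 4 it contributes $O(\Xi_S)+\mathsf{neg}$.

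Let $h_i(x,y)$ be any of the four first partial derivatives. It depends only on unprimed quantities and is $O(|a|+|b|)$. By Lemma 3,
$$\mathbf E\,\mathbf E_{y\sim Q}\|h(\cdot,y)\|^2\lesssim TL^2.$$
After splitting $\Delta$ into its two parts, the linear terms for each group have one of two forms:

- $h_i(x,y)\langle\xi,v_i(x)\rangle$, where $\xi$ is one of the vectors $\delta\theta_L$ or $\delta\zeta_L$;
- $h_i(x,y)\,u_i(y)$, where $u_i$ is $\langle\xi,v_i\rangle$ or $\delta f_{L-1,i}$.

By Cauchy–Schwarz, their contributions are at most a constant times
$$[\![\xi]\!]_B^2+\mathbf E\,\mathbf E_{y\sim Q}\Big|\sum_i\int v_i\,h_i(\cdot,y)\,d\nu\Big|^2_{B^{-1}}\quad\text{and}\quad[\![u]\!]^2+\mathbf E\,\mathbf E_{y\sim Q}\sum_i\Big(\int h_i(\cdot,y)\,d\nu\Big)^2,$$
respectively. Lemma 4 bounds the first summands. We include the second summands in $\Xi_S^*$. By (M3) and (M2), their averages over $S$ are $O(\gamma TL^2)+\mathsf{neg}$.

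*The second term.* Include $\mathbf E\sum_i|\iint\Psi_i\,d\nu\,d\nu|$ in $\Xi_S^*$ as well. To bound its average, write
$$W_L(t\Delta)=W_L(tv_i(x))\,W_L(-tv_i(y))\,e^{t^2L^2\langle v_i(x),v_i(y)\rangle}.$$
The last factor is a positive semidefinite kernel with diagonal at most 2. Expanding $ab$, we can thus write $\Psi_i$ as an integral over $t$ of four terms $\langle H(x),\tilde H(y)\rangle$, with $H$ and $\tilde H$ vector-valued. Up to an error of negligible expectation, each pair satisfies
$$\mathbf E_Q|H|\cdot\mathbf E_Q|\tilde H|\lesssim\mathbf E_Q\big[\langle\theta_L^{c_1},v_i\rangle^2+\langle\theta_L^{c_2},v_i\rangle^2\big].$$
Condition (M2) extends to vector-valued functions: sum over coordinates and use Minkowski's inequality. By Cauchy–Schwarz in $S$ and Lemma 3, the average in question is $O(\gamma TL^2)+\mathsf{neg}$. ∎

### 4.5 Proof of Theorem 1

Draw $S$ uniformly and $(A,\eta)$ from the null experiment. Let $\Lambda(\rho)$ be the density of experiment $(S,\rho)$ at $(A,\eta+\rho\kappa_S)$, divided by the null density at $(A,\eta)$. The vector $\kappa_S$ depends on $A$ but not on $\eta$, so this change of variables preserves Lebesgue measure. In particular $\mathbf E\Lambda(\rho)=1$.

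By Lemma 1, Lemma 5, (7) and (M1), there is an event $\mathcal G$ of probability $1-o(1)$ on which the outcome is regular, $\|\eta\|_\infty\le L$, and $\Xi_S+\Xi_S^*+|\kappa_S|^2=o(1)$. On $\mathcal G$,
$$(\ln\Lambda)'(\rho)=J(\rho)-\langle\eta,\kappa_S\rangle-\rho|\kappa_S|^2.$$
Put $b_0=\Lambda'(0)$, and let $\iota(\rho)$ indicate that $(S,\rho)$ is not admissible. Lemma 5 gives
$$|(\ln\Lambda)'(\rho)-b_0|\le o(1)+2n\,\iota(\rho).$$
For either sign and $\rho\in[0,1]$, it follows that
$$\tfrac d{d\rho}\Lambda(\pm\rho)\ge\big(\min(\pm b_0,1)-o(1)\big)\Lambda(\pm\rho)-2n\,\iota(\pm\rho)\Lambda(\pm\rho).$$
Integrating from $\Lambda(0)=1$,
$$\Lambda(\pm1)\ge e^{\min(\pm b_0,1)-o(1)}-6n\int_{-1}^1\iota(\rho)\Lambda(\rho)\,d\rho.\tag{14}$$
The last term has negligible expectation on $\mathcal G$. Indeed, $\mathbf E[1_{\mathcal G}\,\iota(\rho)\Lambda(\rho)]$ is at most the probability of an irregular outcome in experiment $(S,\rho)$.

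For all real $b$ we have $e^{\min(b,1)}+e^{\min(-b,1)}\ge2+\frac12\min(b^2,1)$. Adding the two cases of (14) and taking expectations,
$$2\ge2+\tfrac12\mathbf E\big[1_{\mathcal G}\min(b_0^2,1)\big]-o(1).$$
Thus $b_0\to0$ in probability. By (14), $\Lambda(1)\ge1-o(1)$ with probability $1-o(1)$. The change of variables leaves $A$ fixed, so the averaged statistical distance is at most $\mathbf E(1-\Lambda(1))_+=o(1)$. ∎

## 5 A Lower Bound for Datamining

**Theorem 2.** *Fix $w\ge1$. Let $n$ be sufficiently large, $w\le k\le n$, and $k^{-w/2}\le\varepsilon\le1/8$. An analyst makes $T$ adaptive queries to a SuLQ database with $R\ge T\ln^6n$, and then outputs an estimate of $\Pr_D[\chi_S=1]$ for every $S$ of size $w$. Suppose that, for every $D$ and every such $S$, the estimate is within $\varepsilon/5$ with probability at least $0.6$. Then*
$$T>T_0:=\frac{k^{w/2}}{\varepsilon\,\ln^{2w+3}n}.$$

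Assume for contradiction that $T\le T_0$. We construct a masking system whose signals are the $N=\binom kw$ parities.

### 5.1 Smooth Clusters

A query could single out a cluster that was concentrated on one record. We need clusters whose masks, up to negligible error, respond only to the degree-$w$ part of a query.

**Lemma 6.** *Let $K=(2L^2)^w$. For each $u\in\{\pm1\}^k$ there are a distribution $P_u$ and a signed measure $\sigma_u$ of total mass zero such that:*

1. *$|\sigma_u|\le KP_u$ and $\mathbf E_{u\sim U}P_u=U$;*
2. *$\int\chi_S\,d\sigma_u=\chi_S(u)$ whenever $|S|=w$;*
3. *$\mathbf E_{u\sim U}\big(\int h\,d\sigma_u-h^{=w}(u)\big)^2\le\mathsf{neg}\cdot\mathbf E_Uh^2$ for every $h$.*

*Proof.* By V. Markov's coefficient inequality, the coefficient of $t^w$ in a polynomial of degree at most $r$ is at most $(2r)^w$ times the polynomial's maximum modulus on $[-\frac12,\frac12]$. Take $r=L^2$. By duality there is a signed measure $\psi$ on this interval, of total variation at most $K$, whose moments $b_j=\int t^jd\psi$ satisfy $b_w=1$ and $b_j=0$ for all other $j\le L^2$. Also $|b_j|\le K2^{-j}$ for all $j$.

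Let $\Pi_{tu}$ be the product distribution with mean $tu$. Set
$$\sigma_u=\int\Pi_{tu}\,d\psi(t),\qquad P_u=\frac1{\|\psi\|}\int\Pi_{tu}\,d|\psi|(t).$$
Item 1 is immediate. Since $\int h\,d\sigma_u=\sum_jb_jh^{=j}(u)$, item 2 holds, and Parseval's identity gives item 3 with factor $K^24^{-L^2}$. ∎

Combining items 1 and 3 with (1), every function $h$ satisfies
$$\sum_{|S|=w}\hat h(S)^2\lesssim K^2(\mathbf E_U|h|)^2+\mathsf{neg}\cdot\mathbf E_Uh^2.\tag{15}$$

### 5.2 The Hard Distribution

> **Masking System $\mathcal M$**
> Parameters: $m=\lceil T_0L^2\rceil$ and $\alpha=1/(8K(L+1))$.
>
> 1. Choose $u_1,\dots,u_m$ independently from $U$.
> 2. Let $Q=\frac12U+\frac1{2m}\sum_jP_{u_j}$.
> 3. Let $\mu_j=\frac\alpha m\sigma_{u_j}$, and let $\beta_S=\varepsilon\chi_SU$ for $|S|=w$.

Both $(L+1)\sum_j|\mu_j|$ and $|\beta_S|$ are at most $Q/4$, so this is a masking system.

**Lemma 7.** *For every deterministic analyst, with probability $1-o(1)$ over the $u_j$, the system $\mathcal M$ is $\gamma$-masking with $\gamma=O(\varepsilon^2K^2m/N)$.*

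*Proof.* Fix a transcript. Let $G=\sum_iG_i$, $F=G^{=w}$ and $\Gamma=\sum_{|S|=w}\hat G(S)\hat G(S)^\top$. These do not depend on the $u_j$. By Lemma 6 and Markov's inequality, all but a negligible fraction of points $u$ have $|\int G\,d\sigma_u-F(u)|=\mathsf{neg}$. Call these points *accurate*.

For $\xi\in\mathbb R^T$, consider the set of accurate $u$ with $\langle\xi,F(u)\rangle^2\ge\frac12\xi^\top\Gamma\xi$. By (1), it has measure at least $9^{-w}/4-\mathsf{neg}$. Each such set is defined by a union of two halfspaces in $F(u)$, so the family has VC dimension $O(T)$. Since $m\ge TL^2$, the Vapnik–Chervonenkis inequality [21] shows that, with probability $1-e^{-\Omega(m)}$, every one of these sets contains $\Omega(m)$ of the $u_j$. This survives a union bound over the $n^{O(T)}$ transcripts.

Let $\Phi$ be the $T\times m$ matrix whose $j$th column is $F(u_j)$ if $u_j$ is accurate, and zero otherwise. We have shown that $\Phi\Phi^\top\succeq\Omega(m)\,\Gamma$. In particular, every $\hat G(S)$ lies in the range of $\Phi$. With $\Phi^+$ the pseudoinverse, set
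$$\kappa_S=-\frac{\varepsilon m}\alpha\,\Phi^+\hat G(S).$$
Then
$$\mathbf E_S[\kappa_S\kappa_S^\top]\preceq O\Big(\frac{\varepsilon^2m}{\alpha^2N}\Big)\,\Phi^+\Phi,\tag{16}$$
where $\Phi^+\Phi$ is an orthogonal projection of rank at most $T$.

*Condition (M1).* The trace of (16) bounds $\mathbf E_S|\kappa_S|^2$ as required. The vector $\kappa_S$ is polynomially bounded, is supported on accurate indices, and satisfies $\varepsilon\hat G(S)+\frac\alpha m\Phi\kappa_S=0$. Hence $\sum_i\int v_i\,d\nu_S=\lambda\int G\,d\nu_S$ is negligible.

*Condition (M2).* By (15) and (16),
$$\mathbf E_S\Big(\int h\,d\nu_S\Big)^2\lesssim\frac{\varepsilon^2}N\Big[K^2(\mathbf E_U|h|)^2+\mathsf{neg}\cdot\mathbf E_Uh^2+\frac1m\sum_j\Big(\int h\,d\sigma_{u_j}\Big)^2\Big].\tag{17}$$
Now use $U\le2Q$ and $\sum_j|\int h\,d\sigma_{u_j}|\le2Km\,\mathbf E_Q|h|$.

*Condition (M3).* Put $\tilde v_i=B^{-1/2}v_i$, so that $\sum_i\mathbf E_Q[\tilde v_i\tilde v_i^\top]\preceq I$. Sum (17) over the $T$ coordinates of $H=\sum_i\tilde v_ih_i$. By Cauchy–Schwarz, each coordinate has $(\mathbf E_U|H_t|)^2\le4\|h\|^2$, and $\mathbf E_U|H|^2\lesssim n\|h\|^2$. Since $P_{u_j}\le2mQ$, Cauchy–Schwarz in each unit direction gives
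$$\Big|\int H\,d\sigma_{u_j}\Big|^2\le2mK^2\sum_i\mathbf E_{P_{u_j}}h_i^2.$$
The average of the right side over $j$ is at most $4mK^2\|h\|^2$. As $T\le m$, (M3) follows. ∎

*Proof of Theorem 2.* Our parameters give
$$\gamma TL^3\lesssim\varepsilon^2T_0^2L^{4w+5}/N\lesssim1/L.$$
Draw $\mathcal M$, a uniform $S$ and a uniform $\rho\in\{0,1\}$, and run experiment $(S,\rho)$. Apply Lemma 7 and Theorem 1 for each setting of the analyst's coins. They show that no function of $\mathcal M$, $S$, the coins and the transcript predicts $\rho$ with probability above $1/2+o(1)$.

On the other hand, except with negligible probability,
$$\Pr_D[\chi_S=1]=\Pr_Q[\chi_S=1]+\frac{\rho\varepsilon}2+\frac\alpha{2m}\sum_j\eta_j\chi_S(u_j).$$
The last term has variance $\alpha^2/4m\lesssim\varepsilon k^{-w/2}L^{-2w-1}=o(\varepsilon^2)$. So comparing the analyst's estimate with $\Pr_Q[\chi_S=1]+\varepsilon/4$ predicts $\rho$ with probability at least $0.6-o(1)$. This is a contradiction. ∎

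A *statistical query of tolerance $\tau$* returns the mean of a $[0,1]$-valued function to within $\tau$ [13].

**Corollary 1.** *Fix $w$. Let $k$ be large, $k^{-w/2}\le\varepsilon\le1/8$ and $0<\tau\le1$. Estimating all $w$-ary statistics within $\varepsilon/5$, with probability $2/3$, requires $\Omega\big(k^{w/2}/(\varepsilon\ln^{2w+3}(k/\tau))\big)$ statistical queries of tolerance $\tau$.*

*Proof.* We may assume that there are $T\le k^w$ queries. Take $n=\lceil(k/\tau)^C\rceil$ for a large constant $C$, and $R=\lceil T\ln^6n\rceil$. Answer each query $g$ on a fresh block of $\lfloor n/T\rfloor$ rows, using the predicates $1[g(x)\ge t_i]$ with independent uniform $t_i\in[0,1]$. By Hoeffding's inequality, all normalized answers are within $\tau$ with probability $1-o(1)$. Apply Theorem 2. ∎

## 6 Publishing Fewer Statistics at High Accuracy

The next result shows that the dependence on $\varepsilon$ in Theorem 2 is correct to within a factor of about $\sqrt k$ over the whole range.

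**Theorem 3.** *For each $w$ there is a constant $C_w$ with the following property. If $n\ge k^{C_w}$, $R\le n$ and $k^{-w/2}\le\varepsilon\le1/8$, then $O(k^{(w+1)/2}\log^{3/2}k/\varepsilon)$ non-adaptive queries suffice to estimate the statistics of all Boolean functions of $w$ attributes within $\varepsilon/5$, simultaneously, with probability $2/3$.*

Let $\varphi(x)=(\chi_S(x))_{|S|\le w}$, a vector of dimension $N'=O(k^w)$. Let $\mathcal K$ be the convex hull of its $2^k$ values, and let $y=\mathbf E_D\varphi$. We make no claim about the running time of the following procedure.

> **Publication Procedure $\mathcal P$**
>
> 1. Choose independent $t\times N'$ matrices $M_1,M_2$ of random signs.
> 2. For each coordinate of $M_1\varphi(x)$ and $M_2\varphi(x)$, add $N'$, and query each binary digit of the result on all rows. This yields estimates $z_1,z_2$ of $M_1y,M_2y$.
> 3. The analyst finds $y_1\in\mathcal K$ minimizing $|M_1y_1-z_1|$, and outputs $y_1+M_2^\top(z_2-M_2y_1)/t$.

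*Proof.* The procedure makes $O(t\log k)$ queries. For $t$ polynomial in $k$, a large enough $C_w$ makes the errors in $z_1,z_2$ smaller than any prescribed inverse power of $k$, with probability $0.99$. They are then absorbed by the bounds below.

For a random sign matrix $M_1$, the deviation inequality of [15] bounds
$$\mathbf E\sup_{a,b\in\mathcal K}\Big|\,|M_1(a-b)|/\sqrt t-|a-b|\,\Big|$$
by $O(1/\sqrt t)$ times the Gaussian width of $\mathcal K$. This width is $O(\sqrt{N'k})$. Hence $|y-y_1|\lesssim\sqrt{N'k/t}$ with probability $0.9$.

Given $y_1$, each coordinate of $(M_2^\top M_2/t-I)(y-y_1)$ is a Rademacher sum of variance at most $|y-y_1|^2/t$. By Hoeffding's inequality, all coordinates are $O(\sqrt{N'k\log k}/t)$ with probability $0.9$. A Boolean function of $w$ attributes has Fourier $\ell_1$-norm at most $2^{w/2}$. So $t=O(\sqrt{N'k\log k}/\varepsilon)$ suffices. ∎

## 7 Open Problems

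**Odd Arity and High Accuracy.** For $w=3$ and constant error, our bounds place the number of queries between $k^{3/2}$ and $k^2$, up to logarithms. The lower bound hides the signal only in the weights of the clusters. Using their unknown centers as well might close the gap.

**Less Noise.** Theorem 2 assumes that $R$ is slightly larger than $T$. When $R$ is below $T/(k\,\mathrm{polylog}(k))$, repeated queries read a sample of rows, and the theorem fails. We do not know the query complexity between these two regimes.

**Very Large Databases.** The factor $\ln^{2w+3}n$ makes Theorem 2 vacuous once $\ln n$ is about $k^{1/4}$. It would be interesting to find the exact trade-off between the number of queries and $\log n$.

## References

1. E. Abbe, P. Kamath, E. Malach, C. Sandon and N. Srebro, *On the Power of Differentiable Learning versus PAC and SQ Learning*, NeurIPS 2021.
2. N. Alon, Y. Matias and M. Szegedy, *The Space Complexity of Approximating the Frequency Moments*, STOC 1996. See also [12].
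3. N. Anari, F. Koehler and T.-D. Vuong, *Trickle-Down in Localization Schemes and Applications*, STOC 2024.
4. H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar and S. Zhou, *Complexity of Differentially Private Selection via Federated APIs*, arXiv:2610.38789.
5. A. Blum, C. Dwork, F. McSherry and K. Nissim, *Practical Privacy: The SuLQ Framework*, PODS 2005.
6. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich, *Weakly Learning DNF and Characterizing Statistical Query Learning Using Fourier Analysis*, STOC 1994.
7. A. Cheu and J. Ullman, *The Limits of Pan Privacy and Shuffle Privacy for Learning and Estimation*, STOC 2021.
8. I. Dinur and K. Nissim, *Revealing Information While Preserving Privacy*, PODS 2003.
9. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, *Generalization in Adaptive Data Analysis and Holdout Reuse*, NIPS 2015.
10. C. Dwork and K. Nissim, *Privacy-Preserving Datamining on Vertically Partitioned Databases*, CRYPTO 2004.
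11. A. Eskenazis and P. Ivanisvili, *Polynomial Inequalities on the Hamming Cube*, Probability Theory and Related Fields 178, 2020.
12. M. Charikar, K. Chen and M. Farach-Colton, *Finding Frequent Items in Data Streams*, ICALP 2002.
13. M. Kearns, *Efficient Noise-Tolerant Learning from Statistical Queries*, Journal of the ACM 45(6), 1998.
14. E. Liberty, M. Mitzenmacher, J. Thaler and J. Ullman, *Space Lower Bounds for Itemset Frequency Sketches*, PODS 2016.
15. C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, *A Simple Tool for Bounding the Deviation of Random Matrices on Geometric Sets*, Geometric Aspects of Functional Analysis, 2017.
16. D. Mikulincer and Y. Sohn, *Fast Mixing in Ising Models with a Negative Spectral Outlier via Gaussian Approximation*, arXiv:2512.22803.
17. E. Price and D. Woodruff, *Lower Bounds for Adaptive Sparse Recovery*, SODA 2013.
18. A. Nikolov, *Private Query Release via the Johnson-Lindenstrauss Transform*, SODA 2023.
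19. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
20. J. Tropp, *User-Friendly Tail Bounds for Sums of Random Matrices*, Foundations of Computational Mathematics 12, 2012.
21. V. Vapnik and A. Chervonenkis, *On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities*, Theory of Probability and Its Applications 16(2), 1971.
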